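# Identifiability of Learning Trajectories Without a Complete Q Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability results for hidden Markov models (HMMs) in cognitive diagnosis assume that different attribute profiles have different response distributions. Under the DINA model, this means that every attribute needs an item of its own. We show that this requirement is unavoidable for unrestricted learning transitions, and that it disappears when attributes are acquired one at a time in continuous time. Consider time-homogeneous learning without forgetting, with $K$ attributes and at least $2^{K+1}$ occasions. If the columns of $Q$ are nonzero and distinct, then $Q$, the item parameters, the initial distribution and all learning rates are generically identifiable, and $K$ is the smallest number of attributes that fits. The condition is also necessary when the true rates are constant. If each rate depends generically on all other attributes and no attribute is required by every item, then nonzero columns are necessary and sufficient. Two items can therefore identify a model with any number of attributes. Each subject needs only two tests, provided that all pairs of occasions are used. We also treat forgetting. With positive bounded rates and two separation conditions, a sufficiently long response sequence identifies even unmeasured attributes, exactly when each influences a measured attribute along a directed path.

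**Key words:** cognitive diagnosis model, DINA model, complete Q matrix, generic identifiability, hidden Markov model.

Cognitive diagnosis models describe a subject by a profile of binary attributes, and hidden Markov models (HMMs) describe how that profile changes with instruction (Chen, Culpepper, Wang, & Douglas, 2018; Wang, Yang, Culpepper, & Douglas, 2018). Most items call on several attributes at once. Under the deterministic inputs, noisy "and" gate model (DINA; Junker & Sijtsma, 2001), a test separates all profiles only if its $Q$ matrix is *complete*, meaning that each attribute has an item requiring that attribute alone (Chiu, Douglas, & Li, 2009). Such items can be hard to write. It is natural to ask whether following subjects over time can replace them.

For a single occasion the role of completeness is well understood. It is necessary for identifying the profile proportions (Gu & Xu, 2019), and without it only grouped proportions can be recovered (Gu & Xu, 2020). Lin and Xu (2026) characterized when $Q$ itself is identifiable without single-attribute items, but the proportions remain grouped.

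Longitudinal results have kept the requirement that profiles be separated. Liu, Culpepper, and Chen (2023) proved identifiability of restricted HMMs when $Q$ contains one identity matrix, or two if there are only two occasions. They asked for necessary and sufficient conditions, for a treatment of non-decreasing trajectories, and for inference on the number of attributes. Wayman, Culpepper, Douglas, and Bowers (2026) require an emission matrix of full column rank, and Ma, Ishida, Cain, and Wallin (2026) require a complete $Q$ at each occasion. Outside psychometrics, HMMs whose states share an emission distribution are known to admit families of equivalent models related by similarity transformations (Ito, Amari, & Kobayashi, 1992; Kienker, 1989). Weiss and Nadler (2015) analyzed the case of two such states, and Burgarth (2017) identified sparse chains in which a zero forcing set of states is observed individually. With an incomplete $Q$, almost all of the $2^K$ profiles may share one response distribution.

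This paper shows that the order in which learning unfolds can separate profiles that no test separates. The main assumption is that learning takes place in continuous time and that two attributes never change at the same instant. Any number of attributes may still change between two occasions. For time-homogeneous learning without forgetting, observed over at least $2^{K+1}$ occasions, completeness can then be replaced by the condition that the columns of $Q$ are nonzero and distinct. When every attribute generically affects the rate of learning the others, and none is required by all items, it is enough that each attribute is required by some item. Both results are generic and come with converses. Neither assumes that $Q$ is known or that the chain is stationary. With forgetting, and under explicit conditions on the rates and items, we recover attributes that appear in no item.

Section 1 sets up the measurement and transition models. Section 2 defines identifiability and states the theorems. Section 3 gives examples, and Section 4 discusses limitations and open problems. All proofs are in the Appendices.

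## 1. Models and Applications

### 1.1. Model Setup

There are $K$ attributes, $J$ binary items and equally spaced occasions $t=1,\dots,T$. We record a profile $\alpha\in\{0,1\}^K$ by its set of *missing* attributes, $M=\{k:\alpha_k=0\}\subseteq[K]=\{1,\dots,K\}$. Thus $\emptyset$ is full mastery. We write $M+k$ and $M-k$ for adding and removing $k$.

The profiles form a time-homogeneous Markov chain with initial distribution $\pi$, a row vector, and transition matrix $\omega$. Given the profiles, all responses are independent, and item $j$ is answered correctly with probability $\theta_j(M)$. Let $\theta(M)=(\theta_1(M),\dots,\theta_J(M))$, and let $Y_t$ be the response vector at occasion $t$.

A matrix $X$ indexed by profiles is *triangular* if $X(M,N)=0$ unless $N\subseteq M$. There is *no forgetting* if $\omega$ is triangular.

### 1.2. Applications

*1.2.1. General Model.* Following Chen, Liu, Xu, and Ying (2015), let

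$$\theta_j(M)=\Psi\Big(\beta_{j0}+\sum_{A\in\mathcal H_j}\beta_{jA}\,1\{A\cap M=\emptyset\}\Big).\tag{1}$$

Here $\Psi$ is a real-analytic, strictly increasing distribution function, such as the logistic or normal. The family $\mathcal H_j$ of nonempty attribute sets lists the active main effects and interactions of item $j$.

We call a pair $(j,A)$ with $A\in\mathcal H_j$ an *effect*. The *effect matrix* $E$ has one row for each effect, namely the indicator vector of $A$. We identify its $k$th column with the set $c_k$ of effects that involve $k$. Then $c(M)=\bigcup_{k\in M}c_k$ is the set of effects that are switched off at $M$.

*1.2.2. DINA Model.* Each item has one effect, given by a nonzero row of $Q$, so $E=Q$. The success probability is $1-s_j$ if all required attributes are mastered and $g_j$ otherwise, with $0<g_j<1-s_j<1$.

### 1.3. Transition Models

The *unrestricted* no-forgetting model allows every triangular stochastic $\omega$. In the *logistic* model, the attributes $k\in M$ are acquired independently given $M$, with probabilities $\rho_k(M)$ satisfying

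$$\operatorname{logit}\rho_k(M)=\gamma_k+\sum_{h\notin M}\gamma_{kh}.\tag{2}$$

Our main interest is the *continuous-time* model. A subject at $M$ acquires $k\in M$ at rate $p_k(M)$, and $\omega=\exp(\Lambda)$, where the only nonzero entries of $\Lambda$ are

$$\Lambda(M,M-k)=p_k(M),\qquad \Lambda(M,M)=-\lambda_M,\qquad \lambda_M=\sum_{k\in M}p_k(M).\tag{3}$$

One-at-a-time change is familiar from learning paths in knowledge spaces (Falmagne, 1989) and from continuous-time Bayesian networks (Nodelman, Shelton, & Koller, 2003).

A *rate model* is a real-analytic map from a connected open subset of a Euclidean space to arrays of positive rates. It *contains the constant rates* if its image includes all arrays $p_k(M)=a_k$ with $a_k>0$. It *contains the pairwise rates* if its image includes all arrays

$$p_k(M)=a_k\prod_{h\in M-k}b_{kh},\qquad a_k,\ b_{kh}>0.\tag{4}$$

These are the proportional hazards used by Schill, Solbrig, Wettig, and Spang (2020). The model with all $K2^{K-1}$ rates free contains the pairwise rates. A model in which each rate depends on a prescribed set of other attributes contains the constant rates.

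## 2. Identifiability

### 2.1. Identifiable HMMs

Except in Theorem 4, we use only the *pair distributions*, that is, the distributions of $(Y_s,Y_t)$ for $1\le s<t\le T$. These are available if each subject is tested twice, at a randomly assigned pair of occasions, and testing does not affect learning. This is a time-lag design in the sense of McArdle and Woodcock (1997).

**Definition 1.** *(Identifiability)* Let $\mathcal C$ be a class of models. A *competitor* of a given parameter value is a member of $\mathcal C$ with $K'\le K$ attributes and the same pair distributions. The parameter value is *identifiable within $\mathcal C$* if every competitor has $K'=K$ and, after a permutation of the attributes, the same $\pi$, $\omega$ and $\theta$.

An attribute that affects nothing can always be added, so $K$ can only be identified as the smallest number of attributes that fits. The function $\theta$ determines the coefficients in (1), and in the DINA model it determines $Q$, $s$ and $g$. In model (3), $\omega$ determines $\Lambda$.

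### 2.2. Generic Identifiability

**Definition 2.** *(Generic Identifiability)* Fix $K$, the effects and a transition model. The model is *generically identifiable within $\mathcal C$* if Definition 1 holds for Lebesgue almost every value of $\pi$, the item parameters and the transition parameters.

This is the notion of Allman, Matias, and Rhodes (2009). The exceptional set concerns only the true value. Competitors are not assumed to be generic.

### 2.3. Identifiability Conditions

We use the following conditions on the effect matrix, which is $Q$ in the DINA model.

- (Q1) No column is zero.
- (Q2) The columns are pairwise distinct.
- (Q3) No column consists entirely of ones.
- (Q4) No column is contained in another: $c_k\not\subseteq c_h$ for $k\ne h$.

*2.3.1. Discrete-Time Transitions.* The first result shows what time can and cannot do when transitions are unrestricted.

**Theorem 1.** *(Discrete-Time Transitions, DINA)* Suppose that (Q1) holds and $T\ge2^{K+1}$. Let $\mathcal C$ be the class of DINA HMMs without forgetting.

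(a) For almost every parameter value of the unrestricted model, every competitor in $\mathcal C$ has the same $K$, $s$ and $g$, and the same $Q$ up to column order.

(b) The unrestricted model is generically identifiable within $\mathcal C$ if and only if $Q$ is complete.

(c) If (Q4) holds, the logistic model (2) is generically identifiable within the class of DINA HMMs with logistic transitions.

The proof is in Appendix B. By part (b), some restriction on the transitions is needed to go beyond completeness.

*2.3.2. Continuous-Time Learning.* Let $\mathcal C_0$ be the class of all models (3), with arbitrary nonnegative rates, an arbitrary initial distribution and arbitrary functions $\theta_j$. A competitor in $\mathcal C_0$ need not satisfy any condition on its $Q$ matrix, and its items need not be monotone.

**Theorem 2.** *(Distinct Columns)* Consider the general model (1) or the DINA model.

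(a) If (Q1) and (Q2) hold and $T\ge 2^{K+1}$, then every rate model that contains the constant rates is generically identifiable within $\mathcal C_0$.

(b) If (Q1) or (Q2) fails, then no parameter value with positive constant rates and positive $\pi$ is identifiable within $\mathcal C_0$, for any $T$.

The proof is in Appendix C.

**Remark 1.** A $J\times K$ matrix satisfying (Q1) and (Q2) exists as soon as $K\le 2^J-1$, whereas completeness needs $K\le J$. Distinct columns also appear in the static conditions of Gu and Xu (2019), but there they are imposed on the rows that remain after an identity matrix has been removed.

The obstruction in part (b) arises when two attributes with equal columns are unrelated to the others. Transfer between attributes removes it.

**Theorem 3.** *(Equal Columns Allowed)* Consider the general model (1) or the DINA model, with a rate model that contains the pairwise rates. Suppose that (Q3) holds and $T\ge2^{K+1}$. Then the model is generically identifiable within $\mathcal C_0$ if and only if (Q1) holds.

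The proof is in Appendix D.

**Remark 2.** The non-identifiability statements in Theorems 1–3 remain true when the entire joint distribution of $Y_1,\dots,Y_T$ is known.

*2.3.3. Forgetting and Unmeasured Attributes.* Now let attribute $k$ switch, in either direction, at rate $p_k(\alpha)>0$. As before, one attribute changes at a time and $\omega=\exp(\Lambda)$. We assume $\sum_kp_k(\alpha)<3$ for all $\alpha$, which holds if the occasions are close enough together.

Draw an arrow $h\to k$, for $h\ne k$, if $p_k$ depends on $\alpha_h$. Let $\mathrm{pa}(k)$ be the set of such $h$. Write $\alpha^k$ for $\alpha$ with coordinate $k$ switched, and put $w_k(\alpha)=p_k(\alpha)p_k(\alpha^k)$.

- (C1) There is a set $O$ of *measured* attributes such that $\theta(\alpha)=\theta(\tilde\alpha)$ if and only if $\alpha_O=\tilde\alpha_O$.
- (C2) For each $k$, $w_k(\alpha)=w_k(\tilde\alpha)$ if and only if $\alpha_{\mathrm{pa}(k)}=\tilde\alpha_{\mathrm{pa}(k)}$.
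- (C3) Every attribute outside $O$ has a directed path to an attribute in $O$.

Condition (C1) holds for almost all coefficients in (1) if every attribute that occurs in an effect has a main effect. For any graph, (C2) holds for almost all rates that are free functions of $\alpha_k$ and $\alpha_{\mathrm{pa}(k)}$.

**Theorem 4.** *(Strict Identifiability with Forgetting)* Consider models as in this subsection, with arbitrary initial distributions.

(a) Suppose that two models, with $K$ and $K'$ attributes, both satisfy (C1)–(C3). If they give the same distribution of $(Y_1,\dots,Y_T)$ for some $T\ge2^K+2^{K'}-1$, then $K=K'$. Their graphs, rates, initial distributions and item probabilities agree up to permuting attributes and exchanging the labels 0 and 1 of attributes.

(b) If (C1) holds and (C3) fails, the rates are not identifiable for any $T$.

The proof is in Appendix E.

## 3. Examples

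**Example 1.** The expert $Q$ matrix for the elementary probability items, reproduced in Table 3 of Liu et al. (2023), has four attributes. It is complete because of Questions 1–4. After deleting these, the distinct rows are

$$1100,\quad 1010,\quad 1001,\quad 0101,\quad 1101,\quad 1011.$$

Every item now requires at least two attributes, and under the DINA model the 16 profiles fall into 9 response classes. The columns are nonzero and distinct. By Theorem 2, the initial probabilities of all 16 profiles and all learning rates are generically identifiable from 32 occasions. This is a statement about the design, since the original data have only two occasions.

**Example 2.** Split $K\ge2$ attributes into two nonempty groups, and take one DINA item requiring each group. There are only four response classes. Theorem 3 nevertheless generically identifies $K$, $Q$, $s$, $g$, the $2^K$ initial probabilities and all $K2^{K-1}$ free rates.

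With free rates, one item cannot do this. The time at which its requirements are met has survival function $\sum_{M\neq\emptyset}z_Me^{-\lambda_Mt}$. This depends on $2(2^K-1)$ numbers, which is fewer than the $2^K-1+K2^{K-1}$ parameters in $(\pi,\Lambda)$.

The example also shows that $T$ must sometimes grow exponentially. Apart from $s$ and $g$, the responses depend only on the first occasions at which the two items are mastered, each of which has $T+1$ possible values. Counting dimensions gives the necessary condition $(T+1)^2\ge(K+2)2^{K-1}$.

**Example 3.** Allow forgetting, and let a single item depend on attribute 1 alone. Take any graph, with or without cycles, in which all other attributes have directed paths to attribute 1. Among models satisfying the assumptions of Theorem 4(a), the responses to this item determine the number of attributes, the graph and all rates.

## 4. Discussion

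Completeness of $Q$ is needed for longitudinal DINA models with unrestricted no-forgetting transitions, but not when attributes are learned one at a time. Profiles with the same response distribution differ in how quickly, and by which routes, they reach the profiles that the test can recognize. The proofs show that this information generically determines the whole model under the conditions above.

The results have limitations. They assume time-homogeneous transitions and invariant items. They use a number of occasions that is exponential in $K$, which Example 2 shows cannot be avoided in general. They also say nothing about sample size. Separating sums of exponentials is often ill conditioned, so very short tests should not be expected to give precise estimates.

Three questions remain open. The first is the exact condition for free rates when several attributes are required by every item. The second is whether Theorem 2 extends to forgetting when (C1) fails. The third is how many occasions are needed when each item requires only a few attributes.

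## Appendix A: Preliminary Results

Let $d=2^K$. Write $e_M$ for the coordinate column vector of $M$, and $e_k$ for $e_{\{k\}}$. Put $\Theta_j=\operatorname{diag}(\theta_j(M))$ and $v=\Theta_1\cdots\Theta_J\mathbf 1$, so that $v(M)$ is the probability of a perfect score. Let $F$ have rows $\pi\omega^a$ and let $G$ have columns $\omega^av$, for $a=0,\dots,d-1$. Primes refer to a competitor.

The first lemma is the Hankel matrix argument of Ho and Kalman (1966), adapted to pair distributions.

**Lemma 1.** *Suppose that $\omega$, $F$ and $G$ are nonsingular and $T\ge2d$. Then every competitor has $K'=K$, and there is a nonsingular $S$ with*

$$\omega'=S\omega S^{-1},\qquad\Theta_j'=S\Theta_jS^{-1},\qquad\pi'=\pi S^{-1},\qquad S\mathbf 1=\mathbf 1.\tag{5}$$

*Conversely, two models related by (5) have the same joint response distribution for every $T$.*

*Proof.* For $0\le a,b<d$, the $(a,b)$ entries of $FG$, $F\omega G$ and $F\Theta_j\omega G$ are

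$$\pi\omega^{a+b}v,\qquad\pi\omega^{a+b+1}v,\qquad\pi\omega^a\Theta_j\omega^{b+1}v.$$

Each is a probability involving at most two of the first $2d$ occasions. Define $F'$ and $G'$ using the same $d$ powers. Then $F'G'=FG$ has rank $d$, so $K'=K$ and $F'$, $G'$ are nonsingular.

Put $S=F'^{-1}F=G'G^{-1}$. Equality of the other two matrices gives $\omega'=S\omega S^{-1}$ and $\Theta_j'\omega'=S\Theta_j\omega S^{-1}$, and hence the relation for $\Theta_j'$. The first row of $F=F'S$ gives $\pi=\pi'S$. Since $F\mathbf 1=F'\mathbf 1=\mathbf 1$, we have $S\mathbf 1=\mathbf 1$.

For the converse, put $D_y=\prod_j\Theta_j^{y_j}(I-\Theta_j)^{1-y_j}$. Then

$$P(Y_1=y_1,\dots,Y_T=y_T)=\pi(D_{y_1}\omega)\cdots(D_{y_T}\omega)\mathbf 1,\tag{6}$$

which is unchanged by (5). □

For $x\in\mathbb R^J$, let $P_x$ be the diagonal projection onto the profiles with $\theta(M)=x$. By interpolation, $P_x$ and $P_x'$ are given by the same polynomial in the matrices $\Theta_j$ and $\Theta_j'$, respectively. Hence (5) implies

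$$P_x'=SP_xS^{-1},\qquad SP_x\mathbf 1=P_x'\mathbf 1.\tag{7}$$

Suppose that $\omega$ is triangular with distinct diagonal entries. Let $\ell_M$ and $r_M$ be its left and right eigenvectors for the eigenvalue $\omega(M,M)$, normalized to equal 1 at $M$. Then $\ell_M$ is supported on subsets of $M$, $r_M$ is supported on supersets of $M$, and the two families are dual bases.

We repeatedly use the fact that a real-analytic function on a connected open set is either identically zero or nonzero almost everywhere. Each regularity condition below says that finitely many such functions are nonzero, after denominators have been cleared. It is therefore enough to find, for each function separately, one point where it is nonzero.

**Lemma 2.** *Assume (Q1). In the unrestricted model, the logistic model, and any rate model containing the constant rates, the following hold almost everywhere.*

- (R1) *The diagonal entries of $\omega$ are positive and distinct.*
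- (R2) *$F$ and $G$ are nonsingular.*
- (R3) *$\ell_M(\{k\})\ne0$ whenever $k\in M$.*
- (R4) *$\theta(M)=\theta(N)$ if and only if $c(M)=c(N)$.*

*Proof.* All of these models contain $\omega=\exp(\Lambda)$ with constant rates $a_k$. Choose the $a_k$ with distinct subset sums, so that (R1) holds. Direct calculation and Möbius inversion give

$$r_M(L)=1\{M\subseteq L\},\qquad\ell_M(N)=(-1)^{|M\setminus N|}1\{N\subseteq M\}.$$

This proves (R3).

By the Vandermonde determinant, (R2) is equivalent to $\pi r_M\neq0$ and $\ell_Mv\ne0$ for all $M$. The first inequality holds for positive $\pi$. For the second, differentiate $v$ once in every $\beta_{jA}$, at the point where all $\beta_{jA}$ are zero. By (Q1), the result is

$$\prod_j\Psi^{(|\mathcal H_j|)}(\beta_{j0})\;e_\emptyset.$$

No derivative of $\Psi$ vanishes identically, because $\Psi$ is bounded and nonconstant. Since $\ell_Me_\emptyset=\pm1$, the function $\ell_Mv$ is not identically zero. The DINA parameter space is an open subset of a model (1) with logistic $\Psi$, so it is covered too.

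Finally, if $c(M)\ne c(N)$, the linear predictors of some item at $M$ and $N$ differ by a nonzero linear form in $\beta$. This proves (R4). □

Let $V_k$ be the span of the vectors $e_M$ with $k\in M$.

**Lemma 3.** *Assume (R1), (R3) and (5), with $\omega'$ triangular. If $Se_k$ is a multiple of $e_k$, then $SV_k\subseteq V_k$. If this holds for every $k$, then $S$ is triangular.*

*Proof.* The vectors $r_M$ with $k\in M$ form a basis of $V_k$, and $e_k=\sum_{M\ni k}\ell_M(\{k\})r_M$. By (R1) and (R3), the vectors $\omega^ae_k$ span $V_k$. Every triangular matrix preserves $V_k$, so $S\omega^ae_k=\omega'^aSe_k\in V_k$. If this holds for all $k$, then $Se_N\in\bigcap_{k\in N}V_k$, so $Se_N$ is supported on supersets of $N$. □

We call row $M$ of $S$ *trivial* if it equals $e_M^\top$. Since $S\mathbf 1=\mathbf 1$, a row is trivial as soon as its off-diagonal entries vanish.

## Appendix B: Proof of Theorem 1

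Assume (R1)–(R4), and take $S$ from Lemma 1.

*Part (a).* By (7), each vector $x$ is attained by $\theta$ and $\theta'$ at the same number of profiles. Item $j$ takes exactly the values $g_j<1-s_j$, so $s'=s$ and $g'=g$. Consequently, for every set $B$ of items, the number of profiles with $c(M)\subseteq B$ is the same in both models. This number equals $2^{n(B)}$, where $n(B)$ is the number of columns contained in $B$. Möbius inversion of $n$ gives the multiplicity of every column. After permuting attributes, $Q'=Q$. Then $\Theta_j'=\Theta_j$, and $S$ commutes with every $P_x$.

*Part (b).* If $Q$ is complete, every nonzero $P_x$ has rank one. Thus $S$ is diagonal, and $S=I$.

If no item requires $k$ alone, then $\theta([K])=\theta([K]-k)$. The matrix

$$S=I+\varepsilon\,e_{[K]}(e_{[K]-k}-e_{[K]})^\top$$

is triangular, fixes $\mathbf 1$ and commutes with every $\Theta_j$. Suppose that $\pi$ and all permitted entries of $\omega$ are positive. For small $\varepsilon$, (5) defines a valid model without forgetting. This gives a continuum of different vectors $\pi'$ with the same response distribution.

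*Part (c).* The argument for (a) also applies to the logistic model. Under (Q1) and (Q4), the empty set and each singleton are alone in their response classes. By (7), $Se_\emptyset=e_\emptyset$ and $Se_k=e_k$. Lemma 3 shows that $S$ is triangular, so its rows with $|M|\le2$ are trivial.

It follows from $\omega'S=S\omega$ that $\omega'$ and $\omega$ agree on these rows. The rows determine

$$\gamma_{kh}=\operatorname{logit}\rho_k(\{k\})-\operatorname{logit}\rho_k(\{k,h\}),$$

and then $\gamma_k$. Hence $\omega'=\omega$. Now $SG=G'=G$, so $S=I$. □

## Appendix C: Proof of Theorem 2

We begin with two lemmas that are also used in Appendix D. Assume (Q1) and (R1)–(R4), take a competitor in $\mathcal C_0$, and let $S$ be as in Lemma 1. Both generators are triangular and so have real eigenvalues. They are therefore the principal logarithms of $\omega$ and $\omega'$, and

$$\Lambda'S=S\Lambda.\tag{8}$$

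**Lemma 4.** *We have $Se_\emptyset=e_\emptyset$, and for every $x$,*

$$\sum_{k:\,\theta(\{k\})=x}p_k(\{k\})\,Se_k=\sum_{k:\,\theta'(\{k\})=x}p_k'(\{k\})\,e_k.\tag{9}$$

*Proof.* Zero is a simple eigenvalue of both generators, with left eigenvector $e_\emptyset^\top$. By (8), row $\emptyset$ of $S$ is a multiple of $e_\emptyset^\top$, so it is trivial. By (Q1) and (R4), the projection onto the response class of $\emptyset$ has rank one. Then (7) shows that $Se_\emptyset$ is a coordinate vector. It equals $e_\emptyset$, because $S(\emptyset,\emptyset)=1$.

Now $\Lambda e_\emptyset=\sum_kp_k(\{k\})e_k$, and likewise for $\Lambda'$. Applying $P_x'$ to $S\Lambda e_\emptyset=\Lambda'e_\emptyset$ gives (9). □

For $|M|\ge2$, let $W_M$ be the submatrix of $\Lambda$ indexed by the proper subsets of $M$. By (R1), $W_M+\lambda_MI$ is nonsingular. Define a square matrix indexed by $M$ by

$$H_M(k,i)=(W_M+\lambda_MI)^{-1}(M-k,\{i\}).$$

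We add the following condition.

- (R5) $H_M$ is nonsingular whenever $|M|\ge2$.

To see that it holds almost everywhere, set all rates equal to 1 and let $n=|M|$. The diagonal entries of $W_M+nI$ are $n-|N|>0$, so $H_M$ is defined. Its diagonal is zero, since $\{k\}\not\subseteq M-k$. For $i\ne k$, expand the triangular inverse over the $(n-2)!$ maximal chains from $M-k$ to $\{i\}$. Each contributes $(-1)^{n-2}/(n-1)!$. Hence

$$H_M=\frac{(-1)^n}{n-1}\,(\mathbf 1\mathbf 1^\top-I),$$

which is nonsingular.

**Lemma 5.** *Assume (R5), and suppose that $S$ is triangular. Let $|M|\ge2$, suppose that all rows $L\subsetneq M$ are trivial, and let $u$ be the restriction of row $M$ to the proper subsets of $M$. Then*

$$u(W_M+\lambda_MI)=\sum_{k\in M}z_k\,e_{M-k}^\top,\qquad z_k=p_k'(M)-S(M,M)p_k(M).\tag{10}$$

*If also $u(\{i\})=0$ for every $i\in M$, then row $M$ is trivial.*

*Proof.* Triangularity and (8) give $\lambda_M'=\lambda_M$. On the proper subsets of $M$, row $M$ of (8) reads

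$$-\lambda_Mu+\sum_kp_k'(M)e_{M-k}^\top=S(M,M)\sum_kp_k(M)e_{M-k}^\top+uW_M.$$

This is (10). Solving for $u$ and evaluating at singletons gives $(u(\{i\}))_{i\in M}=zH_M$. If the left side vanishes, then $z=0$ by (R5), and so $u=0$. □

*Part (a).* By (Q2) and (R4), the $K$ vectors $\theta(\{k\})$ are distinct. For each of them, the left side of (9) is a single nonzero term. Each must therefore be attained by at least one of the competitor's $K$ singletons, and hence by exactly one. After permuting the competitor's attributes, $Se_k$ is a multiple of $e_k$ for every $k$.

By Lemma 3, $S$ is triangular. Its columns indexed by $\emptyset$ and the singletons have no off-diagonal entries, so the rows with $|M|\le1$ are trivial. Lemma 5 and induction on $|M|$ show that every row is trivial. Thus $S=I$.

*Part (b).* Suppose that column $k$ is zero. Then $\theta(\{k\})=\theta(\emptyset)$, and a subject in either profile stays within these two profiles. Moving initial probability between them leaves the response distribution unchanged. This holds for any rates.

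Now suppose that $c_k=c_h$, and that $k$ and $h$ have constant rates $a$ and $b$. The generator is a Kronecker sum of a four-state generator for $k,h$ and a generator for the other attributes. On the four states, let $S_0$ be the identity except for row $\{k,h\}$, which is

$$(1+\varepsilon a-\varepsilon b)\,e_{\{k,h\}}^\top+\varepsilon b\,e_k^\top-\varepsilon a\,e_h^\top.$$

Multiplication shows that conjugation by $S_0$ changes only two entries of the four-state generator:

$$p_k'(\{k,h\})=a-\varepsilon ab,\qquad p_h'(\{k,h\})=b+\varepsilon ab.$$

The matrix $S=S_0\otimes I$ fixes $\mathbf 1$. It mixes only profiles with the same $c(M)$, so it commutes with every $\Theta_j$. For small $\varepsilon$, the new rates and $\pi S^{-1}$ are positive. By Lemma 1, we obtain a continuum of different models with the same response distribution. □

## Appendix D: Proof of Theorem 3

Necessity of (Q1) was shown, for any rates, in Appendix C. Assume now (Q1), (Q3) and (R1)–(R5). Then $K\ge2$. We first establish two further generic conditions, then show that $S$ is triangular, and finally show that $S=I$.

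*Step 1: Two regularity conditions.*

- (R6) If $N\subset M$ and $c(N)\ne c(M)$, then $\ell_MPr_N\ne0$, where $P$ is the diagonal projection onto $\{L:c(L)=c(N)\}$.

Order the attributes so that those in $M\setminus N$ come first. In (4), set $b_{kh}=0$ whenever $h$ precedes $k$. Then only the first missing attribute can be acquired. The total rates $\lambda_L$ for $L\ne\emptyset$ are distinct monomials in the remaining parameters, so we may choose them positive and distinct.

There is now a single path from $M$ to $N$. Along it, $P$ changes from 0 to 1 exactly once, say on the transition $L\to L'$. Therefore

$$(\lambda_M-\lambda_N)\,\ell_MPr_N=\ell_M(P\Lambda-\Lambda P)r_N=-\ell_M(L)\Lambda(L,L')r_N(L').$$

The right side is a product of nonzero rates divided by nonzero differences of total rates. By continuity, $\ell_MPr_N\ne0$ at nearby positive pairwise rates. Hence (R6) holds almost everywhere.

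For the second condition, let $|M|=n\ge2$ and $h\notin M$. For a vector $u$ indexed by the proper subsets of $M$, put $\tilde u(L)=u(L)/p_h(L+h)$. Consider the equations

$$(\lambda_M-\lambda_L)u(L)+\sum_{k\in M\setminus L}p_k(L+k)\,u(L+k)=0,\tag{11}$$

$$(\lambda_{M+h}-\lambda_{L+h})\tilde u(L)+\sum_{k\in M\setminus L}p_k(L+k+h)\,\tilde u(L+k)=0,\tag{12}$$

for all $L\subset M$ with $|L|\le n-2$.

- (R7) For all such $M$ and $h$, the only solution of (11) and (12) with $u(\emptyset)=0$ is $u=0$.

This is a rank condition, so one example for each $M$ and $h$ suffices. In (4), take distinct values $b_{kh}=x_k$ for $k\in M$, and set all other parameters equal to 1. Write $u_k=u(M-k)$. For $L=M-i-k$, the equations become

$$2u(L)+u_i+u_k=0,\qquad(x_i+x_k)u(L)+x_ku_i+x_iu_k=0.$$

They imply $(x_k-x_i)(u_i-u_k)=0$, so all $u_k$ have a common value $\tau$. Downward induction in (11) gives $u(L)=(-1)^{n-1-|L|}\tau$. Then $u(\emptyset)=0$ forces $\tau=0$. Hence (R7) holds almost everywhere.

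*Step 2: $S$ is triangular.* The two generators have the same simple eigenvalues. There is thus a bijection $\sigma$ of profiles with $\lambda'_{\sigma M}=\lambda_M$, and $\sigma\emptyset=\emptyset$. Conjugation by $S$ carries the spectral projection $r_M\ell_M$ to $r'_{\sigma M}\ell'_{\sigma M}$. Since $\ell_M\Theta_jr_M=\theta_j(M)$, we obtain

$$\theta'(\sigma M)=\theta(M).\tag{13}$$

By (7) and (R6), if $N\subset M$ and $c(N)\neq c(M)$, then $\ell'_{\sigma M}P'r'_{\sigma N}\ne0$ for a diagonal matrix $P'$. The supports of these two eigenvectors must meet. Hence

$$N\subset M,\ \ c(N)\ne c(M)\quad\Longrightarrow\quad\sigma N\subsetneq\sigma M.\tag{14}$$

Fix $k$, and let $m$ be the number of columns contained in $c_k$. By (Q3), some effect does not involve $k$, so $m\le K-1$. The number of sets $M\ni k$ with $c(M)\ne c_k$ is

$$2^{K-1}-2^{m-1}\ge2^{K-2}.$$

By (14), the nonempty set $\sigma\{k\}$ has at least $2^{K-2}$ proper supersets, so it is a singleton. Permute the competitor's attributes so that $\sigma\{k\}=\{k\}$ for all $k$.

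Let $\mathcal B$ be the family of sets $M$ for which $c(M)$ contains every effect. It is closed under taking supersets. For $M\in\mathcal B$, (Q3) and (14) give $k\in\sigma M$ for every $k\in M$. Thus $\sigma$ maps $\mathcal B$ injectively into itself, with $\sigma M\supseteq M$. Summing cardinalities shows that $\sigma$ is the identity on $\mathcal B$.

Now let $N\notin\mathcal B$ and $h\notin N$. We claim that $h\notin\sigma N$. If $[K]-h\in\mathcal B$, this follows from (14).

Otherwise, some effect involves $h$ alone, so $c_h$ differs from every other column. By (R4), (13) and (9), $Se_h$ is a multiple of $e_h$. Lemma 3 gives $SV_h\subseteq V_h$. Since $Sr_M$ is a nonzero multiple of $r'_{\sigma M}$, the map $\sigma$ sends the sets containing $h$ into, and hence onto, themselves. Again $h\notin\sigma N$.

We have shown that $\sigma N\subseteq N$ for all $N$, so the bijection $\sigma$ is the identity. Both matrices of right eigenvectors are triangular, and therefore so is $S$. By (13), $\Theta_j'=\Theta_j$. Thus $S$ commutes with every $P_x$, and

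$$S(M,N)=0\quad\text{unless }N\subseteq M\text{ and }c(N)=c(M).\tag{15}$$

*Step 3: Rows outside $\mathcal B$.* We use induction on $|M|$. Rows with $|M|\le1$ are trivial by (15) and (Q1).

Let $M\notin\mathcal B$ with $|M|=n\ge2$. Its proper subsets are also outside $\mathcal B$, so their rows are trivial. Put $u(L)=S(M,L)$ for $L\subsetneq M$. Then $u(\emptyset)=0$ by (15), and (10) gives (11).

Choose $h$ with $c_h\not\subseteq c(M)$. By (15), $S(L+h,N)=0$ for all $L,N\subseteq M$. The entry $(L+h,N)$ of (8) therefore reduces to

$$p_h'(L+h)\,S(L,N)=S(L+h,N+h)\,p_h(N+h).\tag{16}$$

For $L\subsetneq M$, this shows that row $L+h$ is trivial. For $L=M$, it gives

$$S(M+h,N+h)=\kappa\,\tilde u(N)\quad(N\subsetneq M),\qquad\kappa=p_h'(M+h).$$

Here $\kappa\ne0$, since otherwise (16) would make row $M+h$ of $S$ zero.

Finally, consider the entry $(M+h,L+h)$ of (8), with $L\subset M$ and $|L|\le n-2$. The rows $M-k+h$ of $S$ are trivial, and $S(M,L+h)=0$. The left side is therefore $-\lambda_{M+h}\kappa\tilde u(L)$. The right side is

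$$-\lambda_{L+h}\,\kappa\,\tilde u(L)+\kappa\sum_{k\in M\setminus L}p_k(L+k+h)\,\tilde u(L+k).$$

Dividing by $\kappa$ gives (12). By (R7), $u=0$, so row $M$ is trivial.

*Step 4: Rows in $\mathcal B$.* By (Q3), no singleton belongs to $\mathcal B$. For $M\in\mathcal B$, (15) then gives $S(M,\{i\})=0$ for all $i$. Lemma 5 and induction on $|M|$ show that these rows are trivial too. Hence $S=I$. □

## Appendix E: Proof of Theorem 4

We use two standard facts about linear representations (Berstel & Reutenauer, 2011, Chapter 2). Write $X_y=D_y\omega$, and let $X_w$ be the product of these matrices along a word $w$, including the empty word.

- Two representations (6), of dimensions $d$ and $d'$, that agree on all words of length at most $d+d'-1$ agree on all words.
- Suppose also that both are minimal, meaning that the vectors $\pi X_w$ span the row space and the vectors $X_w\mathbf 1$ span the column space. Then $d=d'$, and some nonsingular $S$ satisfies $X_y'=SX_yS^{-1}$, $\pi'=\pi S^{-1}$ and $S\mathbf 1=\mathbf 1$.

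*Part (a).* For $A\subseteq[K]$, let $\mathcal P_A$ be the family of diagonal projections $P_a$ onto the sets $\{\alpha:\alpha_A=a\}$, where $a\in\{0,1\}^A$. Only one attribute changes at a time. A path that leaves class $a$ for a different class $b$ and returns at the next jump must switch the same attribute twice. Hence, for $a\ne b$,

$$P_a\Lambda P_b\Lambda P_a=\begin{cases}\operatorname{diag}(w_k)\,P_a,&\text{if $a$ and $b$ differ only at $k$},\\0,&\text{if they differ in two or more places}.\end{cases}\tag{17}$$

Diagonalizing a closed product of transition blocks is in the spirit of Hu and Shum (2012). Here the operation can be iterated. By (C2), the joint eigenprojections of the matrices $P_a$ and (17) are exactly the members of $\mathcal P_{A\cup\mathrm{pa}(A)}$, where $\mathrm{pa}(A)=\bigcup_{k\in A}\mathrm{pa}(k)$. Set $A_0=O$ and $A_{n+1}=A_n\cup\mathrm{pa}(A_n)$. By (C3), $A_n=[K]$ for large $n$.

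We first prove minimality. The unital algebra generated by the $X_y$ contains $\omega=\sum_yX_y$. It thus contains $\omega^{-1}$, every $D_y$ and every $\Theta_j$. By Gershgorin's theorem, the eigenvalues of $\Lambda$ have imaginary parts smaller than 3 in absolute value. So $\Lambda$ is the principal logarithm of $\omega$, and is a polynomial in $\omega$.

By (C1), the algebra contains $\mathcal P_O$. By (17) and induction, it contains $\mathcal P_{[K]}$. All rates are positive and the cube is connected, so products of these projections with $\Lambda$ give every matrix unit. The algebra is therefore the full matrix algebra, and the representation is minimal.

The same holds for the second model. The two facts above give $K=K'$ and a matrix $S$ satisfying (5). Taking principal logarithms gives $\Lambda'=S\Lambda S^{-1}$.

By (7) and (C1), conjugation by $S$ maps $\mathcal P_{A_0}$ onto $\mathcal P_{A_0'}$. If it maps $\mathcal P_{A_n}$ onto $\mathcal P_{A_n'}$, then it maps the matrices (17) of the first model onto those of the second. It therefore matches their joint eigenprojections, and maps $\mathcal P_{A_{n+1}}$ onto $\mathcal P_{A_{n+1}'}$.

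For large $n$, these families consist of the rank-one coordinate projections. Thus $S$ has exactly one nonzero entry in each row and column, and $S\mathbf 1=\mathbf 1$ makes it a permutation matrix. The positive off-diagonal entries of each generator are exactly the edges of the cube, so this permutation is an automorphism of the cube. Every such automorphism permutes coordinates and exchanges the values of some of them.

*Part (b).* Let $U$ consist of $O$ and all attributes with a directed path to $O$. All parents of members of $U$ lie in $U$, so $\alpha_U$ is itself a Markov chain. The responses depend only on this chain. If (C3) fails, the rates of an attribute outside $U$ can be varied without changing the response distribution. □
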